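# Sharp limits for the necessity of the strict Robinson–Zowe–Kurcyusz condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strict Robinson–Zowe–Kurcyusz condition guarantees isolated calmness of the Lagrange multiplier mapping of an optimization problem in Banach spaces. Mehlitz and Wachsmuth proved the converse for polyhedric sets in finite dimensions and refuted it in $L^2$. We determine how far the converse extends in two directions. First, we consider inequality constraints in $L^p(0,1)$ whose derivative is a multiplication operator plus a compact operator. The converse holds throughout this class if and only if $1<p<2$. This rests on a lower bound, attained by an example: if $1<p<\infty$ and the strict condition fails, the multiplier cannot be Hölder stable under constraint perturbations with an exponent above $p-1$. Second, we fix a constraint derivative, neither zero nor surjective, with values in a separable Banach space. The converse then holds for all polyhedric sets if and only if this space is reflexive and the range of the derivative has finite codimension. Otherwise, no positive modulus of stability forces the strict condition.

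## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, let $f\colon X\to\mathbb R$ and $g\colon X\to Y$ be continuously differentiable, and let $K\subset Y$ be closed and convex. We study the problem

$$\min_x\ f(x)\quad\text{s.t.}\quad g(x)\in K \tag{P}$$

at a Karush–Kuhn–Tucker pair $(\bar x,\bar\lambda)$. With $A:=g'(\bar x)$ and $\bar y:=g(\bar x)$, this means $f'(\bar x)+A^\star\bar\lambda=0$ and $\bar\lambda\in\mathcal N_K(\bar y)$.

Replace $f$ by $f-\xi$ and $g$ by $g+\upsilon$, where $\xi\in X^\star$ and $\upsilon\in Y$. Then $\lambda$ is a multiplier at $\bar x$ exactly when $A^\star(\lambda-\bar\lambda)=\xi$ and $\lambda\in\mathcal N_K(\bar y+\upsilon)$. We therefore measure the stability of $\bar\lambda$ by asking for $c,\delta>0$ such that

$$\begin{aligned}&\forall y\in K\cap B_\delta(\bar y),\ \forall\lambda\in\mathcal N_K(y)\cap B_\delta(\bar\lambda)\colon\\ &\qquad\|\lambda-\bar\lambda\|\le c\bigl(\|A^\star(\lambda-\bar\lambda)\|+\omega(\|y-\bar y\|)\bigr).\end{aligned}\tag{IC$_\omega$}$$

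Here $\omega\colon\mathbb R_+\to\mathbb R_+$ is a *modulus*: it is nondecreasing, positive on $(0,\infty)$, and $\omega(t)\to0=\omega(0)$ as $t\downarrow0$. The choice $\omega(t)=t$ gives the isolated calmness condition (IC) of Mehlitz and Wachsmuth [8]. We write (IC$_0$) for the stronger estimate in which the term $\omega(\|y-\bar y\|)$ is absent.

By [1, Proposition 4.47], (IC) follows from the strict Robinson–Zowe–Kurcyusz condition

$$Y=AX-\mathcal R_K(\bar y)\cap\bar\lambda^\perp. \tag{sRZKC}$$

This condition also underlies the error bounds for multiplier methods in [7]. Its weaker tangential version is

$$Y=AX-\mathcal T_K(\bar y)\cap\bar\lambda^\perp. \tag{TC}$$

In finite dimensions, (TC) is called the strict Robinson constraint qualification, see [3]. There, (IC) has a dual characterization [10, Theorem 4.1], and it is equivalent to (TC) under parabolic regularity and derivability of $K$ [9, Theorem 3.5]. In the control of ordinary differential equations, regularity of the constraints is known to be necessary for two-sided Lipschitz stability in $L^\infty$, see [4].

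The work closest to ours is [8]. It shows that (IC) implies (sRZKC) if $Y$ is finite dimensional and $K$ is polyhedric [8, Theorem 5.5]. Examples in $\mathbb R^2$ and $L^2$ show that neither hypothesis can simply be deleted. Moreover, (IC) implies (TC) if, for instance, $Y$ is reflexive or $A$ has finite rank [8, Theorem 5.2]. We ask how much these two theorems can be improved.

Our first main result, Theorem 4.1, concerns pointwise constraints in $L^p$, $1<p<\infty$, and, for polyhedric $K$, their compact perturbations. In this class, (IC$_\omega$) forces (sRZKC) if and only if
$$\liminf_{t\downarrow0}\ \omega(t)/t^{p-1}=0.$$
Thus the $L^2$ counterexample of [8] lies exactly on a threshold. For $1<p<2$, (IC) and (sRZKC) are equivalent in this class. For purely pointwise constraints, this needs neither finite dimension nor polyhedricity.

Our second main result, Theorem 5.1, treats general polyhedric sets in a separable space $Y$. For $A$ neither zero nor surjective, it gives the exact condition on $A$ under which each implication below holds for all such sets. The answers do not depend on $\omega$.

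| Implication | Exact condition |
|---|---|
| (IC$_\omega$) $\Rightarrow$ (TC) | $A$ is weakly compact |
| (TC) $\Rightarrow$ (IC$_\omega$) | $AX$ has finite codimension |
| (IC$_\omega$) $\Rightarrow$ (sRZKC) | $Y$ is reflexive and $AX$ has finite codimension |

As a consequence, the two implications from [8] characterize finite dimension and reflexivity, respectively, among all Banach spaces (Corollary 5.4).

Section 2 fixes notation, and Section 3 provides three tools for passing from stability to qualification conditions. The main results are proved in Sections 4 and 5, along with the examples that make them sharp. Section 6 contains concluding remarks.

## 2. Notation

We write $B_r(z)$ for a closed ball and $B^X$ for the closed unit ball of $X$. The dual pairing is written $\langle\varphi,y\rangle$ or $\varphi(y)$, the kernel of $\varphi$ is $\varphi^\perp$, and $C^\circ$ is the polar cone of $C$. For $y\in K$, the radial, tangent, and normal cones are
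$$\mathcal R_K(y):=\operatorname{cone}(K-y),\qquad\mathcal T_K(y):=\operatorname{cl}\mathcal R_K(y),\qquad\mathcal N_K(y):=\mathcal T_K(y)^\circ.$$
For $\lambda\in\mathcal N_K(y)$, the set $K$ is *polyhedric w.r.t.* $(y,\lambda)$ if $\mathcal R_K(y)\cap\lambda^\perp$ is dense in $\mathcal T_K(y)\cap\lambda^\perp$. It is *polyhedric* if this holds for all such pairs. Sets defined by pointwise bounds in Lebesgue spaces are polyhedric, see [11]. The characteristic function of a set $E$ is $\chi_E$, its measure is $|E|$, and $q$ is the exponent conjugate to $p$.

All conditions above depend only on the *data* $(A,K,\bar y,\bar\lambda)$. Any data with $\bar\lambda\in\mathcal N_K(\bar y)$ arise from the convex problem with $f(x)=-\langle\bar\lambda,Ax\rangle$ and $g(x)=\bar y+Ax$ at its minimizer $\bar x=0$. Our examples therefore specify only the data.

We put
$$F:=\{y\in K\mid\langle\bar\lambda,y-\bar y\rangle=0\},\qquad D:=AB^X-(F-\bar y)\cap B^Y.$$
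The set $D$ is convex, contains $0$, and generates the cone on the right of (sRZKC). By [12, Theorem 2.1] and its proof,

$$\text{(sRZKC)}\iff0\in\operatorname{int}D\iff0\in\operatorname{int}\operatorname{cl}D. \tag{2.1}$$

## 3. From stability to qualification conditions

We first identify the stability property that corresponds to (sRZKC) in reflexive spaces. Assertion (i) below is a variant of [1, Proposition 4.47]. The proof of (ii) adapts the separation argument of [8, Theorem 5.1].

**Proposition 3.1.**

(i) Condition (sRZKC) implies (IC$_0$).

(ii) If $Y$ is reflexive, then (IC$_0$) implies (sRZKC).

*Proof.* (i) Choose $\rho>0$ with $\rho B^Y\subset D$. Let $\lambda\in\mathcal N_K(y)$ and $\mu:=\lambda-\bar\lambda$. For $z\in F$,
$$\langle\mu,z-\bar y\rangle=\langle\lambda,z-\bar y\rangle\le\langle\lambda,y-\bar y\rangle\le\langle\mu,y-\bar y\rangle.$$
Taking the supremum of $-\mu$ over $D$ gives $\rho\|\mu\|\le\|A^\star\mu\|+\|\mu\|\|y-\bar y\|$. Hence (IC$_0$) holds with $\delta=\rho/2$ and $c=2/\rho$.

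(ii) Let (IC$_0$) hold with constants $c$ and $\delta\le1$. Choose $\varepsilon\in(0,1)$ and $\eta\in(0,\varepsilon\delta)$ with $c(\eta+\varepsilon\|A\|)<1-\varepsilon$. Suppose that (sRZKC) fails. By (2.1), some point of $\eta B^Y$ can be separated from $\operatorname{cl}D$. This yields $\mu\in Y^\star$ with
$$\|\mu\|=1,\qquad\|A^\star\mu\|\le\eta,\qquad\langle\mu,z-\bar y\rangle\le\eta\quad\forall z\in F\cap B_1(\bar y).$$

For $t>0$, let $y_t$ maximize the continuous concave function
$$y\mapsto\langle\bar\lambda+t\mu,y-\bar y\rangle-t\varepsilon\|y-\bar y\|$$
over the weakly compact set $K\cap B_\delta(\bar y)$. Comparison with $\bar y$ shows
$$-t\delta\le\langle\bar\lambda,y_t-\bar y\rangle\le0,\qquad\varepsilon\|y_t-\bar y\|\le\langle\mu,y_t-\bar y\rangle.$$
Along some sequence $t\downarrow0$, the points $y_t$ converge weakly. By the first estimate, the limit lies in $F\cap B_\delta(\bar y)$. The second then gives $\limsup\|y_t-\bar y\|\le\eta/\varepsilon<\delta$ along this sequence.

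Thus the ball constraint is inactive at $y_t$ for some $t\le\delta/2$. The subdifferential sum rule provides $\mu_t\in B_\varepsilon(\mu)$ with $\bar\lambda+t\mu_t\in\mathcal N_K(y_t)$. Now (IC$_0$) gives the contradiction
$$1-\varepsilon\le\|\mu_t\|\le c\|A^\star\mu_t\|\le c(\eta+\varepsilon\|A\|).\qquad\square$$

Recall that $A$ is weakly compact if $AB^X$ is relatively weakly compact. This is equivalent to $A^{\star\star}X^{\star\star}\subset Y$, and also to weak-$\star$-to-weak continuity of $A^\star$. The next lemma unifies cases (i) and (iii) of [8, Theorem 5.2] and follows the same proof scheme.

**Lemma 3.2.** If $A$ is weakly compact and (IC$_\omega$) holds for some modulus $\omega$, then (TC) holds.

*Proof.* Let $R:=\operatorname{cone}(\mathcal N_K(\bar y)-\bar\lambda)$ and $C:=\mathcal T_K(\bar y)\cap\bar\lambda^\perp$. Taking $y=\bar y$ in (IC$_\omega$) and scaling gives $\|\nu\|\le c\|A^\star\nu\|$ for $\nu\in R$. By [8, Lemma 4.1], $C^\circ$ is the weak-$\star$ closure of $R$.

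Let $\mu\in C^\circ$. Then $(\mu,A^\star\mu)$ lies in the closure of the convex set $\{(\nu,A^\star\nu)\mid\nu\in R\}$ for the topology weak-$\star$ $\times$ weak. The topology weak-$\star$ $\times$ norm has the same continuous linear functionals, so it gives the same closure. In the latter topology, the set $\{(\nu,\xi)\mid\|\nu\|\le c\|\xi\|\}$ is closed.

Hence $\|\mu\|\le c\|A^\star\mu\|$ on $C^\circ$. For a closed convex cone $C$, such an estimate is equivalent to $Y=AX-C$ by [8, Theorem 3.1]. $\square$

**Lemma 3.3.** Let (TC) hold, and let $K$ be polyhedric w.r.t. $(\bar y,\bar\lambda)$. If $B^Y\subset MD+L$ for some $M>0$ and some compact set $L\subset Y$, then (sRZKC) holds.

*Proof.* By (TC) and polyhedricity, $\operatorname{cone}D$ is dense in $Y$. So $L$ is covered by finitely many balls of radius $1/2$ with centers in $\operatorname{cone}D$. Since $D$ is convex and contains $0$, we get $B^Y\subset M'D+\frac12B^Y$ for some $M'>0$. Iteration gives $B^Y\subset2M'D+2^{-j}B^Y$ for all $j$, and (2.1) applies. $\square$

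## 4. Stability of Lagrange multipliers in Lebesgue spaces

Let $1<p<\infty$, let $\Omega$ be a finite measure space without atoms, let $U$ and $Z$ be reflexive Banach spaces, and let $k\ge0$ be an integer. We speak of *mixed constraints in $L^p$* if
$$X=L^p(\Omega;U),\quad Y=L^p(\Omega;Z)\times\mathbb R^k,\quad K=K_0\times P,\quad Ax=(Gx,0)+Sx,$$
where $K_0$ and $P$ are closed and convex and the following hold for all measurable $E\subset\Omega$:

- $K_0$ is *decomposable*, i.e., $\chi_Ey+\chi_{\Omega\setminus E}z\in K_0$ for $y,z\in K_0$;
- $G\colon X\to L^p(\Omega;Z)$ is bounded, linear, and *local*, i.e., $G(\chi_Ex)=\chi_EGx$;
- $S\colon X\to Y$ is linear and compact.

The constraints are *purely pointwise* if $k=0$ and $S=0$. In optimal control, $G$ is the derivative with respect to the control, $S$ accounts for the state, and $P$ models integral or endpoint constraints. Products carry the $p$-norm. The space $L^p(\Omega;Z)$ is reflexive with dual $L^q(\Omega;Z^\star)$, see [2, Chapter IV].

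**Theorem 4.1.** Consider mixed constraints in $L^p$, $1<p<\infty$. Assume that they are purely pointwise or that $K$ is polyhedric w.r.t. $(\bar y,\bar\lambda)$. If (IC$_\omega$) holds for a modulus with

$$\liminf_{t\downarrow0}\frac{\omega(t)}{t^{p-1}}=0, \tag{4.1}$$

then (sRZKC) holds. For every modulus violating (4.1), there are purely pointwise constraints with polyhedric $K$ which satisfy (IC$_\omega$) but not (sRZKC).

The proof restricts an arbitrary perturbation to a small set, as in the diffuse variations of optimal control. On a set of relative size $\theta$, the change of the multiplier scales like $\theta^{1/q}$, while that of the constraint scales like $\theta^{1/p}$.

*Proof.* The last assertion is shown in Example 4.3. For the first, write $\bar y=(\bar y_0,\bar y_1)$ and $\bar\lambda=(\bar\lambda_0,\bar\lambda_1)$. Fix any $y\in K_0$ and $\lambda\in\mathcal N_{K_0}(y)$, and put
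$$\upsilon:=y-\bar y_0,\qquad\mu:=\lambda-\bar\lambda_0,\qquad r:=\|\upsilon\|+1.$$
We claim that, with the constant $c$ from (IC$_\omega$),

$$\|\mu\|\le c\|G^\star\mu\|. \tag{4.2}$$

Choose $t_j\in(0,1)$ with $t_j\to0$ and $\omega(t_j)/t_j^{p-1}\to0$, and set $\theta_j:=(t_j/r)^p$. By Lyapunov's theorem [2, Chapter IX], the atomless $\mathbb R^4$-valued measure
$$m(E):=\int_E\bigl(1,\ \|\upsilon(s)\|^p,\ \|\mu(s)\|^q,\ \|(G^\star\mu)(s)\|^q\bigr)\,\mathrm ds$$
has convex range. So there are sets $E_j$ with $m(E_j)=\theta_jm(\Omega)$.

Put $y^j:=\bar y_0+\chi_{E_j}\upsilon\in K_0$ and $\lambda^j:=\bar\lambda_0+\chi_{E_j}\mu$. For $z\in K_0$, decomposability gives
$$\langle\lambda^j,z-y^j\rangle=\langle\lambda,\chi_{E_j}(z-y)\rangle+\langle\bar\lambda_0,\chi_{\Omega\setminus E_j}(z-\bar y_0)\rangle\le0.$$
Hence $(\lambda^j,\bar\lambda_1)\in\mathcal N_K((y^j,\bar y_1))$. Moreover, $\|y^j-\bar y_0\|\le t_j$ and $\lambda^j\to\bar\lambda_0$.

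Let $\mu_j:=\theta_j^{-1/q}\chi_{E_j}\mu$. The adjoint $G^\star$ is local too, so $\|\mu_j\|=\|\mu\|$ and $\|G^\star\mu_j\|=\|G^\star\mu\|$. For every $z\in L^p(\Omega;Z)$ we have $|\langle\mu_j,z\rangle|\le\|\mu\|\|\chi_{E_j}z\|\to0$. Thus $\mu_j\rightharpoonup0$, and compactness gives $S^\star(\mu_j,0)\to0$.

For large $j$, apply (IC$_\omega$) and divide by $\theta_j^{1/q}=(t_j/r)^{p-1}$. This yields
$$\|\mu\|\le c\Bigl(\|G^\star\mu\|+\|S^\star(\mu_j,0)\|+r^{p-1}\frac{\omega(t_j)}{t_j^{p-1}}\Bigr),$$
and (4.2) follows as $j\to\infty$.

By (4.2), the data $(G,K_0,\bar y_0,\bar\lambda_0)$ satisfy (IC$_0$), and hence (sRZKC) by Proposition 3.1. This settles the purely pointwise case.

In the general case, (2.1) provides $M>0$ such that, for every $z=(z_0,z_1)\in B^Y$, we can write $z_0=M(Gx-h)$ with $x\in B^X$ and $(h,0)\in(F-\bar y)\cap B^Y$. Then
$$z=M\bigl(Ax-(h,0)\bigr)+\bigl((0,z_1)-MSx\bigr).$$
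The first term lies in $MD$, and the second lies in a fixed compact set. Since $Y$ is reflexive, Lemma 3.2 gives (TC). Lemma 3.3 now yields (sRZKC). $\square$

The theorem can be read as a lower bound which holds at every small scale.

**Corollary 4.2.** Let the constraints be as in Theorem 4.1, and suppose that (sRZKC) fails. For all $c,\delta>0$, there is $\kappa>0$ such that, for every sufficiently small $t>0$, some $y\in K\cap B_t(\bar y)$ and $\lambda\in\mathcal N_K(y)\cap B_\delta(\bar\lambda)$ satisfy
$$\|\lambda-\bar\lambda\|\ge c\|A^\star(\lambda-\bar\lambda)\|+\kappa\,t^{p-1}.$$

*Proof.* Let $e(t)\in[0,\delta]$ be the supremum of $\|\lambda-\bar\lambda\|-c\|A^\star(\lambda-\bar\lambda)\|$ over these pairs $(y,\lambda)$. The function $e$ is nondecreasing. If $\liminf_{t\downarrow0}e(t)/t^{p-1}=0$, then $\omega(t):=e(t)+t^p$ is a modulus satisfying (4.1) for which (IC$_\omega$) holds. This contradicts Theorem 4.1. $\square$

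The exponent $p-1$ is attained by the data of [8, Example 5.7], placed in $L^p$.

**Example 4.3.** Let $1<p<\infty$, $X=L^p(0,1)$, $Y=X\times X$, and
$$K=\{y\mid y_1,y_2\ge0\},\qquad Ax=(x,x),\qquad\bar y=(0,1),\qquad\bar\lambda=(-1,0).$$
For every $z\in AX-\mathcal R_K(\bar y)\cap\bar\lambda^\perp$, the function $z_2-z_1$ is essentially bounded above. So (sRZKC) fails.

Let $\lambda\in\mathcal N_K(y)$ and $\xi:=A^\star(\lambda-\bar\lambda)=\lambda_1+1+\lambda_2$. Then $\lambda_1,\lambda_2\le0$, and $\lambda_2$ vanishes outside $I:=\{y_2=0\}$. We have $|I|\le\|y-\bar y\|^p$ and $0\le-\lambda_2\le1+|\xi|$. Hence $\|\lambda_2\|\le\|\xi\|+\|y-\bar y\|^{p-1}$. Using $\lambda_1+1=\xi-\lambda_2$, we obtain
$$\|\lambda-\bar\lambda\|\le3\|\xi\|+2\|y-\bar y\|^{p-1}.$$
Thus (IC$_\omega$) holds for every modulus violating (4.1). In particular, (IC) holds if $p\ge2$.

At the two endpoint exponents, (IC) does not even imply (TC).

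**Example 4.4.** (a) Let $X=Y=L^1(0,1)$, $K=\{y\ge0\}$, $\bar y=0$, and $\bar\lambda(s)=-s$. With $h(s):=\operatorname{sign}\sin(1/s)$, put $Ax:=x-\langle h,x\rangle h$. The range of $A$ is the hyperplane $h^\perp$, and $K\cap\bar\lambda^\perp=\{0\}$. So (TC) fails.

Let $\lambda\le0$ and $\mu:=\lambda-\bar\lambda$. Then $\mu=A^\star\mu+\alpha h$ with $\alpha=\langle\mu,h\rangle$, so $\alpha h(s)\le s+\|A^\star\mu\|$ almost everywhere. As $h$ takes both signs on intervals arbitrarily close to $0$, we get $|\alpha|\le\|A^\star\mu\|$. Thus $\|\mu\|\le2\|A^\star\mu\|$, and (IC$_0$) holds.

(b) Take the data of Example 4.3 with $p=\infty$ and $\bar y_2(s)=s$. Every $z\in AX-\mathcal T_K(\bar y)\cap\bar\lambda^\perp$ satisfies $\operatorname{ess\,lim\,sup}_{s\downarrow0}(z_2-z_1)(s)\le0$. So (TC) fails.

Let $\lambda\in\mathcal N_K(y)$. Then $\lambda_1,\lambda_2$ are nonpositive functionals and $\langle\lambda_2,y_2\rangle=0$. For $r>\|y-\bar y\|$, the function $y_2$ is bounded away from zero outside $I:=(0,\min\{r,1\})$. With $\xi=\lambda_1+1+\lambda_2$, this gives
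$$\|\lambda_2\|=-\langle\lambda_2,\chi_I\rangle\le-\langle\lambda_1+\lambda_2,\chi_I\rangle\le r+\|\xi\|.$$
Letting $r\downarrow\|y-\bar y\|$ and using $\lambda_1+1=\xi-\lambda_2$ proves (IC).

The modulus $\omega(t)=t$ satisfies (4.1) exactly when $p<2$. Proposition 3.1, Theorem 4.1, and the two examples therefore give the following.

**Corollary 4.5.** Fix $p\in[1,\infty]$. Consider all data in which $K$ is the nonnegative cone of $L^p(0,1;\mathbb R^m)$ and $A\colon L^p(0,1;\mathbb R^n)\to L^p(0,1;\mathbb R^m)$ is multiplication by a bounded measurable matrix function plus a compact operator, with $m,n$ arbitrary. Conditions (IC) and (sRZKC) are equivalent for all these data if and only if $1<p<2$.

Both structural assumptions of Theorem 4.1 are needed, whatever the modulus. For decomposability, apply Proposition 5.3 below to $Ax=(x,x)$. The next example shows that the form of $A$ matters even if $K$ is the nonnegative cone.

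**Example 4.6.** Let $\omega$ be any modulus, and take $Y,K,\bar y,\bar\lambda$ from Example 4.3. For $n\ge1$, choose disjoint intervals $J_n\subset(0,1)$ with $|J_n|=2^{-n}$, and intervals $I_n\subset J_n$ with $0<|I_n|^{1/q}\le2^{-n}\omega(2^{-(n+1)/p})$. Put
$$\nu_n:=\bigl(|I_n|^{-1/q}\chi_{I_n},\,-|J_n|^{-1/q}\chi_{J_n}\bigr),$$
and let $A$ be the inclusion of $X:=\bigcap_n\nu_n^\perp$ into $Y$.

Let $\lambda\in\mathcal N_K(y)$. By the Hahn–Banach theorem, $\lambda-\bar\lambda=\sum_n\alpha_n\nu_n+\zeta$ with $\alpha\in\ell^q$ and $\|\zeta\|=\|A^\star(\lambda-\bar\lambda)\|$. Put $z_n:=\|\chi_{J_n}\zeta\|$. From $\lambda_2\le0$ on $J_n$ and $\lambda_1\le0$ on $I_n$, we get
$$-z_n\le\alpha_n\le z_n+|I_n|^{1/q}.$$
If $|J_n|\ge2\|y-\bar y\|^p$, then $\lambda_2$ vanishes on at least half of $J_n$, so $|\alpha_n|\le2z_n$. Otherwise, $|I_n|^{1/q}\le2^{-n}\omega(\|y-\bar y\|)$. Hence $\|\alpha\|_{\ell^q}\le2\|\zeta\|+\omega(\|y-\bar y\|)$, which proves (IC$_\omega$).

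On the other hand, $\lambda^n:=\bar\lambda+|I_n|^{1/q}\nu_n\ne\bar\lambda$ is normal to $K$ at $y^n:=(0,1-\chi_{J_n})$. We have $(y^n,\lambda^n)\to(\bar y,\bar\lambda)$ and $A^\star(\lambda^n-\bar\lambda)=0$. So (IC$_0$) fails, and so does (sRZKC) by Proposition 3.1.

## 5. Stability of Lagrange multipliers for a prescribed derivative

We now fix $A$ and let the remaining data vary. An implication is called *valid for $A$* if it holds for every polyhedric set $K\subset Y$, every $\bar y\in K$, and every $\bar\lambda\in\mathcal N_K(\bar y)$. Codimension is meant algebraically. Recall that an operator range of finite codimension is closed.

**Theorem 5.1.** Let $Y$ be separable, let $A\colon X\to Y$ be a bounded linear operator which is neither zero nor surjective, and let $\omega$ be a modulus.

(i) The implication (IC$_\omega$) $\Rightarrow$ (TC) is valid for $A$ if and only if $A$ is weakly compact.

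(ii) The implication (TC) $\Rightarrow$ (IC$_\omega$) is valid for $A$ if and only if $AX$ has finite codimension.

(iii) The implication (IC$_\omega$) $\Rightarrow$ (sRZKC) is valid for $A$ if and only if $Y$ is reflexive and $AX$ has finite codimension.

The "if" parts also hold for nonseparable $Y$ and for zero or surjective $A$.

Necessity rests on two constructions. The first uses a triangular array of vectors and functionals of the kind found in James's characterizations of weak compactness [5].

**Proposition 5.2.** Let $Y$ be separable, and suppose that $A$ is not weakly compact. Then there are a closed convex cone $K\subset Y$, all of whose radial cones are closed, a functional $\bar\lambda\in K^\circ$, and $c>0$ such that $K\cap\bar\lambda^\perp=\{0\}$ and

$$\forall\lambda\in K^\circ\colon\quad\|\lambda-\bar\lambda\|\le c\|A^\star(\lambda-\bar\lambda)\|. \tag{5.1}$$

*Proof.* Choose $x^{\star\star}\in X^{\star\star}$ with $\Phi:=A^{\star\star}x^{\star\star}\notin Y$. As $Y$ is separable, the Krein–Šmulian theorem shows that $\Phi$ is not weak-$\star$ sequentially continuous. So there is a weak-$\star$ null sequence $(\varphi_k)_{k\ge1}$ in $Y^\star$ with $\Phi(\varphi_k)=1$ for all $k$.

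Since $A^\star$ has infinite rank, there is $\sigma\in Y^\star$ with $\Phi(\sigma)=0$ and $A^\star\sigma\ne0$. Fix $v=Ax_0$ with $\sigma(v)=1$. By Helly's lemma, the values of $x^{\star\star}$ on finitely many functionals are matched by a point of $X$ of norm at most $\|x^{\star\star}\|+1$. This gives a bounded sequence $(x_n)_{n\ge1}$ with
$$\sigma(Ax_n)=0,\qquad\varphi_k(Ax_n)=1\quad\text{for }k\le n.$$

Put $\ell:=\sup_k\|\varphi_k\|$, $r:=1/(8\ell)$, and $M:=\sup_{n\ge1}\|Ax_n\|+2r$. Choose functionals $\psi_k$ which separate the points of $Y$ and satisfy $\|\psi_k\|\le1/(2Mk)$. Define $\bar\lambda:=-\sigma$ and
$$K:=\Bigl\{y\in Y\Bigm|\forall k\ge1\colon\ |\psi_k(y)|\le\varphi_1(y),\ \ \tfrac1k\bigl(\varphi_1(y)-2\varphi_k(y)\bigr)\le\sigma(y)\Bigr\}.$$

Let $y\in K\setminus\{0\}$. The first family of inequalities gives $\varphi_1(y)>0$. Since $\varphi_k(y)\to0$, the second gives $\sigma(y)>0$. Hence $\bar\lambda\in K^\circ$ and $K\cap\bar\lambda^\perp=\{0\}$.

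The left-hand sides in both families tend to zero uniformly on bounded sets as $k\to\infty$. So $K$ is described by finitely many linear inequalities near each nonzero $y\in K$, and $\mathcal R_K(y)$ is closed. The cone $\mathcal R_K(0)=K$ is closed as well.

To prove (5.1), let $d\in\sigma^\perp$ with $\|d\|\le r$, and put $\tau_n:=3\ell M/n$. For $n$ so large that $\tau_n\|v\|\le r$, the point $w:=Ax_n+\tau_nv+d$ satisfies
$$\|w\|\le M,\qquad\sigma(w)=\tau_n,\qquad|\varphi_k(w)-1|\le\tfrac14\quad\text{for }k\le n.$$
Thus $|\psi_k(w)|\le\frac12\le\varphi_1(w)$ for all $k$. The number $\frac1k(\varphi_1(w)-2\varphi_k(w))$ is negative for $k\le n$ and at most $\tau_n$ for $k>n$. Hence $w\in K$.

For $\lambda\in K^\circ$ and $\mu:=\lambda-\bar\lambda$, it follows that $\langle\mu,w\rangle\le\tau_n$. Therefore
$$\langle\mu,d\rangle\le\tau_n+\|x_n+\tau_nx_0\|\,\|A^\star\mu\|.$$
Letting $n\to\infty$ bounds the norm of $\mu$ on $\sigma^\perp$ by $r^{-1}\sup_n\|x_n\|\,\|A^\star\mu\|$. Also, $|\langle\mu,v\rangle|\le\|x_0\|\|A^\star\mu\|$. Since $Y=\sigma^\perp\oplus\mathbb Rv$, this proves (5.1). $\square$

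The second construction uses a theorem of Johnson and Rosenthal [6, Theorem III.1 and Proposition II.1]. If $W$ is a separable Banach space, every normalized weak-$\star$ null sequence in $W^\star$ has a subsequence $(\zeta_n)$ which forms the coefficient functionals of a Schauder basis of $W/\bigcap_n\zeta_n^\perp$.

**Proposition 5.3.** Let $Y$ be separable, let $A\ne0$ have a range of infinite codimension, and let $\omega$ be a modulus. Each of the following occurs for $\bar y=0$, some polyhedric set $K$ with nonempty interior, and some $\bar\lambda\in\mathcal N_K(0)$.

(a) Condition (IC$_\omega$) holds, but (sRZKC) fails.

(b) Condition (TC) holds, but (IC$_\omega$) fails.

*Proof.* *Step 1: coordinates.* Choose $e_0=Ax_0$ and $\varphi_0\in Y^\star$ with $\varphi_0(e_0)=1$. Let $\Pi$ be the projection onto $W:=\varphi_0^\perp$ along $e_0$, and let $(w_j)$ be dense in $W$.

The space $\Pi AX\subset AX$ has infinite codimension in $W$. So the operator $(x,\alpha)\mapsto\Pi Ax+\sum_{j\le n}\alpha_jw_j$ from $X\times\mathbb R^n$ to $W$ is not surjective, and its adjoint is not bounded below. Hence there are unit vectors $\zeta_n\in W^\star$ with
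$$\|(\Pi A)^\star\zeta_n\|+\sum_{j\le n}|\zeta_n(w_j)|\le\frac1n.$$
This sequence is weak-$\star$ null. Pass to a subsequence as in the Johnson–Rosenthal theorem, and put $\varphi_n:=\zeta_n\circ\Pi/\|\zeta_n\circ\Pi\|$ for $n\ge1$. The denominators are at least $1$, so

$$\|\varphi_n\|=1,\qquad\varphi_n(e_0)=0,\qquad\varphi_n\overset{\star}{\rightharpoonup}0,\qquad\|A^\star\varphi_n\|\to0. \tag{5.2}$$

Moreover, $(\varphi_n)_{n\ge0}$ are the coefficient functionals of a Schauder basis of $Y/\bigcap_{n\ge0}\varphi_n^\perp$. This basis is bounded because $\|\varphi_n\|=1$ for $n\ge1$. Lifting it gives a bounded sequence $(e_n)$ in $Y$ with $\varphi_m(e_n)=\delta_{mn}$. Lifting the tails of basis expansions gives, for each $d\in Y$, a sequence $d^j\to d$ with

$$\varphi_n(d^j)=\varphi_n(d)\quad(0\le n\le j),\qquad\varphi_n(d^j)=0\quad(n>j). \tag{5.3}$$

*Step 2: a family of polyhedric sets.* For weights $a_n\in(0,1]$, put $\bar\lambda:=-\varphi_0$ and
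$$K:=\Bigl\{y\in Y\Bigm|\varphi_0(y)\ge0,\ \ \forall n\ge1\colon\ \varphi_0(y)\ge a_n\bigl(\varphi_n(y)-\tfrac1n\bigr)\Bigr\}.$$
Then $\bar\lambda\in\mathcal N_K(0)$ and $e_0\in\operatorname{int}K$.

To check polyhedricity, let $y\in K$, $\lambda\in\mathcal N_K(y)$, and $d\in\mathcal T_K(y)\cap\lambda^\perp$. Each single defining inequality holds at $y+td$ for small $t>0$. If $\varphi_0(y)>0$ or $\varphi_0(d)>0$, then $\varphi_n\overset{\star}{\rightharpoonup}0$ provides a common range of $t$ for all large $n$. In these cases $d\in\mathcal R_K(y)$.

In the remaining case, $\varphi_0(y)=\varphi_0(d)=0$, and $\varphi_n(d)\le0$ whenever the $n$th inequality is active at $y$. By (5.3), the vectors $d^j$ and $d^l-d^j$ for $l>j$ share these properties of $d$ and have only finitely many nonzero coordinates. So they lie in $\mathcal R_K(y)$. Letting $l\to\infty$, we obtain
$$\langle\lambda,d^j\rangle\le0,\qquad\langle\lambda,d-d^j\rangle\le0.$$
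These two numbers sum to zero, so both vanish. Thus $d^j\in\mathcal R_K(y)\cap\lambda^\perp$ and $d^j\to d$, which proves polyhedricity.

*Step 3: proof of (a).* Take $a_n:=\min\{1/n,\omega(1/n)\}$. On $F$ we have $\varphi_n\le1/n$, so $-\varphi_n\le\|A^\star\varphi_n\|+1/n$ on $D$. By (5.2), $D$ contains no ball around $0$, and (sRZKC) fails.

Now let $\lambda\in\mathcal N_K(y)$, $d\in B^Y$, and $\beta>\omega(\|y\|)$. Put $d':=d+(\beta-\varphi_0(d))e_0$. Then $\varphi_0(d')=\beta$ and $\varphi_n(d')\le1$ for $n\ge1$. If $a_n\le\beta$, the $n$th inequality holds on the whole ray $y+\mathbb R_+d'$. Each of the finitely many other indices satisfies $\omega(1/n)>\omega(\|y\|)$, hence $1/n>\|y\|$, so its inequality is inactive at $y$. Therefore $d'\in\mathcal R_K(y)$.

With $\alpha:=-\langle\lambda,e_0\rangle$, the inequality $\langle\lambda,d'\rangle\le0$ reads $\langle\lambda+\alpha\varphi_0,d\rangle\le\alpha\beta$. Taking the supremum over $d$ and letting $\beta\downarrow\omega(\|y\|)$ gives $\|\lambda+\alpha\varphi_0\|\le\alpha\,\omega(\|y\|)$. Furthermore,
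$$|1-\alpha|=|\langle\lambda-\bar\lambda,Ax_0\rangle|\le\|x_0\|\,\|A^\star(\lambda-\bar\lambda)\|.$$
Together these yield
$$\|\lambda-\bar\lambda\|\le\|\varphi_0\|\|x_0\|\,\|A^\star(\lambda-\bar\lambda)\|+\alpha\,\omega(\|y\|).$$
Since $\alpha\le1+\|e_0\|$ for $\lambda\in B_1(\bar\lambda)$, condition (IC$_\omega$) holds.

*Step 4: proof of (b).* Take $a_n:=1$. Only the inequality $\varphi_0\ge0$ is active at $0$, and, as in Step 2, every $d$ with $\varphi_0(d)>0$ is radial there. Hence $\mathcal T_K(0)\cap\bar\lambda^\perp=W$. As $e_0\in AX$, (TC) holds.

At $y_n:=e_n/n\in K$, both $-\varphi_0$ and $\varphi_n-\varphi_0$ are normals. So $\bar\lambda+\theta\varphi_n\in\mathcal N_K(y_n)$ for every $\theta\in(0,1]$. These multipliers have distance $\theta$ from $\bar\lambda$, whereas $y_n\to0$ and $A^\star\varphi_n\to0$. Thus (IC$_\omega$) fails. $\square$

*Proof of Theorem 5.1.* Sufficiency in (i) is Lemma 3.2. If $AX$ has finite codimension, the open mapping theorem gives $B^Y\subset M\,AB^X+L$, where $L$ is a closed ball in a finite-dimensional complement of $AX$. By Lemma 3.3, (TC) then implies (sRZKC) for polyhedric $K$. Combining this with Proposition 3.1(i) gives sufficiency in (ii). Combining it with Lemma 3.2 gives sufficiency in (iii). These arguments use no further assumption on $Y$ or $A$.

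Suppose that $A$ is not weakly compact, and take the data of Proposition 5.2 with $\bar y=0$. The cone $K$ is polyhedric because its radial cones are closed. All its normal cones lie in $K^\circ$, so (IC$_0$) holds. Both (TC) and (sRZKC) reduce to $Y=AX$, which is false. This proves necessity in (i). Necessity in (ii) is Proposition 5.3(b).

For necessity in (iii), Proposition 5.3(a) covers infinite codimension. If $AX$ has finite codimension and $Y$ is not reflexive, then $AX$ is closed and not reflexive. Since $AB^X$ contains a ball of $AX$, the operator $A$ is not weakly compact, and the preceding paragraph applies. $\square$

If $A$ is allowed to vary as well, separability is no longer needed.

**Corollary 5.4.** Let $Y$ be any Banach space and $\omega$ any modulus.

(i) The implication (IC$_\omega$) $\Rightarrow$ (TC) is valid for all operators with values in $Y$ if and only if $Y$ is reflexive.

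(ii) The implication (IC$_\omega$) $\Rightarrow$ (sRZKC) is valid for all operators with values in $Y$ if and only if $Y$ is finite dimensional.

*Proof.* Sufficiency follows from the last sentence of Theorem 5.1.

Let $Y$ be nonreflexive. It has a separable nonreflexive closed subspace $Y_0$. Choose $v\in Y_0$ and $h\in Y^\star$ with $h(v)=1$, and let $A$ be the inclusion of $X:=h^\perp$ into $Y$. Apply Proposition 5.2 to the inclusion of $X\cap Y_0$ into $Y_0$, and extend the resulting functional $\bar\lambda$ to $Y$.

The cone $K$ is polyhedric in $Y$, and (TC) fails at $\bar y=0$. For $\lambda\in K^\circ\subset Y^\star$ and $\mu:=\lambda-\bar\lambda$, estimate (5.1) gives $|\langle\mu,v\rangle|\le c\|v\|\|A^\star\mu\|$. As $Y=X\oplus\mathbb Rv$, (IC$_0$) holds. Thus both implications fail.

Now let $Y$ be reflexive and infinite dimensional. Restricting the elements of $Y=Y^{\star\star}$ to a separable infinite-dimensional closed subspace of $Y^\star$ gives a quotient map $\pi$ onto a separable infinite-dimensional space. Choose $A\colon\mathbb R\to Y$ with $\pi A\ne0$, and let $K_0,\bar\lambda_0$ be given by Proposition 5.3(a) for $\pi A$. Put $K:=\pi^{-1}(K_0)$, $\bar y:=0$, and $\bar\lambda:=\pi^\star\bar\lambda_0$. Then
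$$\mathcal R_K(y)=\pi^{-1}\bigl(\mathcal R_{K_0}(\pi y)\bigr),\qquad\mathcal N_K(y)=\pi^\star\mathcal N_{K_0}(\pi y).$$
Preimages under the open map $\pi$ commute with closures, so $K$ is polyhedric. Since $\pi^\star$ is an isometry and $\|\pi\|\le1$, (IC$_\omega$) carries over. Finally, (sRZKC) fails, since applying $\pi$ to it would give (sRZKC) for $K_0$. $\square$

Table 1 collects the counterexamples.

| Data | $Y$ | $A$ | Stability | (TC) |
|---|---|---|---|---|
| Example 4.3 | $L^p$, $1<p<\infty$ | local | $\omega(t)=t^{p-1}$ | ✓ |
| Example 4.4(a) | $L^1$ | local plus rank one | (IC$_0$) | ✗ |
| Example 4.4(b) | $L^\infty$ | local | (IC) | ✗ |
| Example 4.6 | $L^p$, $1<p<\infty$ | inclusion of a subspace | any given $\omega$ | ✓ |
| Proposition 5.2 | separable | neither weakly compact nor onto | (IC$_0$) | ✗ |
| Proposition 5.3(a) | separable | nonzero, infinite codimension | any given $\omega$ | ✓ |
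| Proposition 5.3(b) | separable | nonzero, infinite codimension | no $\omega$ | ✓ |

*Table 1. In every row, $K$ is polyhedric and (sRZKC) fails.*

## 6. Conclusions

We have located the limits of the converse theorems of [8] in two settings. For mixed constraints in $L^p$, $1<p<\infty$, that are polyhedric or purely pointwise, the critical modulus is $t^{p-1}$. Isolated calmness therefore forces (sRZKC) throughout this class precisely when $p<2$. For general polyhedric sets in a separable space and a derivative that is neither zero nor surjective, finite dimension can be relaxed to reflexivity together with a range of finite codimension, and no further.

We do not know whether the necessity statements of Theorem 5.1 hold for every such operator into a nonseparable space. The proof of Proposition 5.3 needs a quotient with a Schauder basis, so a different construction may be required there.
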